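\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage[hidelinks]{hyperref}
\newtheorem{definition}{Definition}[section]
\newtheorem{lemma}[definition]{Lemma}
\newtheorem{proposition}[definition]{Proposition}
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{corollary}[definition]{Corollary}
\newtheorem{remark}[definition]{Remark}
\newcommand{\D}{\mathcal D}
\newcommand{\B}{\mathcal B}
\newcommand{\cA}{\mathcal A}
\newcommand{\im}{\operatorname{im}}
\newcommand{\cd}{\operatorname{cd}}
\newcommand{\Front}{\operatorname{Front}}
\newcommand{\ifrag}{\operatorname{ifrag}}
\newcommand{\eps}{\varepsilon}
\newcommand{\lm}{\mathsf l}
\newcommand{\rmk}{\mathsf r}

\title{Universal Observer--Fragmentation--Exposure Frontiers\\
\large From two-point tradeoffs to a classification and exponential savings}
\author{Claude}
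\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Reconstructing a context-free grammar under a finite-monoid observer involves three costs: observer size, residual fragmentation, and characteristic data. Kuriyama gave languages whose Pareto frontier for these costs has two points, with data costs within a factor of two. We classify the frontiers of regular languages up to translation and the unit of data. The only restriction is that exactly one point has fragmentation one and that this point minimizes data. Every finite antichain with this property is the exact frontier of a language of three-letter words. Words of length at most two admit no tradeoff.

We also show that one additional observer value can save exponentially much data. For $N=2^m+1$ we construct a language for which every minimum observer has $N$ values and needs $N^2+1$ examples, whereas an observer with $N+1$ values needs exactly $3m+5$. For words of length at most $\ell$, replacing an observer of fragmentation $f$ saves at most a factor $\ell^3f^2$. Our family shows that the exponent two is optimal.
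\end{abstract}

\section{Introduction}

An observer with few values may be forced to give different values to interchangeable strings. The learner then needs additional examples to generalize over those strings. This paper asks:
\[
\boxed{\text{Which tradeoffs can arise in this way, and how steep can they be?}}
\]

The starting point is the observer--fragmentation--exposure theorem of Kuriyama \cite[Theorems~3.18 and~3.20]{OFET}. For certain languages $R_{m,q}$ of three-letter words, with $m,q\ge2$, it identifies the Pareto frontier as
\[
\bigl\{(qm,\ m,\ 4(m^2+2qm-m)),\quad (q(m+1),\ 1,\ 4(m^2+qm+q-1))\bigr\}.
\]
There are two points, at least two observer values apart. Fragmentation and data decrease together, and the ratio of the data costs is below two. We strengthen this theorem in three ways.

First, we determine all frontier shapes of regular languages (Theorem~\ref{thm:main}). Call a finite antichain $\cA$ of triples \emph{grounded} if exactly one of its points has second coordinate $1$ and that point minimizes the third coordinate. The frontier of every regular language is grounded. Conversely, every grounded $\cA$ has a language $L_\cA$ of three-letter words and integers $\sigma,\tau$ with
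\[
\Front(L_\cA)=\{(\sigma+s,\ f,\ \tau+4c):(s,f,c)\in\cA\}.
\]
The factor $4$ is the encoded cost of one three-letter word. Thus the number of points and the gaps between them can be prescribed, and fragmentation can be traded against data at a fixed observer size.

Second, a single additional observer value can reduce the required sample from the entire language to logarithmically many words (Theorem~\ref{thm:exp}). The same step takes fragmentation from its largest possible value to one. Both frontier points are computed exactly.

Third, for every finite language the saving is at most quadratic in the fragmentation, up to a polynomial factor in the word length (Theorem~\ref{thm:upper}). The exponential family attains this exponent.

\subsection*{Relation to prior work and scope}

The model is learning from positive data \cite{Gold}. The learner descends from the substitutability learners of Clark and Eyraud \cite{CE} and Yoshinaka \cite{Y08,Y15}; we use the finitely typed version of \cite{CFG}. The three costs and their frontier are those of \cite{OFET}. For observer size alone, \cite{SCL} realizes every finite graph through the conflicts of a length-three language, with minimum observer size equal to the chromatic number. That result does not control fragmentation or data.

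Exponential data gaps between particular observers are already known, for MCFGs in \cite[Sections~4--5]{OFET} and for CFGs in \cite[Proposition~6.4]{CFG}. In both cases the expensive observer refines the cheap one. It is therefore also the larger one, and no tradeoff results. In our family the larger observer is the cheap one, and the lower bound holds for every smaller safe observer.

Several tools are borrowed. From \cite{OFET} we take private rigidity letters, the spanning-tree count, the affine-span lower bound, and the observation that a coincidence of observer values can turn conflicts into fragmentation. Section~\ref{sec:exp} uses a zero-reversible automaton in the sense of Angluin \cite{Angluin}. The upper bound adapts the standard construction of a characteristic sample from representatives and contexts \cite{CE,Y15,CFG}. The new material is the pair of language constructions and the analysis of all their safe observers. All data bounds concern the CFG operator defined next.

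\section{Reconstruction setting and unfragmented observers}

\subsection{Distributions, observers, and profiles}

Languages are nonempty subsets of $\Sigma^+$, with $\Sigma$ finite. For $x\in\Sigma^+$ let $\D_L(x)=\{(u,v):uxv\in L\}$ be its set of \emph{contexts}, and call $x$ \emph{live} if this set is nonempty. Write $x\equiv y$ when $\D_L(x)=\D_L(y)$. This is a congruence, and its classes of live words are the \emph{residual classes}. A context other than $(\eps,\eps)$ is \emph{proper}. A class with a proper context is \emph{internal}.

Two words \emph{conflict} if they share a context but are inequivalent. An \emph{observer} is a morphism $h$ from $\Sigma^*$ to a finite monoid. It is \emph{safe} if conflicting words always receive different values. Its fragmentation is
\[
\ifrag_h(L)=\max\{|h(R)|:R\text{ is an internal class}\},
\]
as in \cite[Definition~3.2]{OFET}, with value $1$ if there is no internal class.

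For a finite $K\subseteq L$, the grammar $\B_h(K)$ has a state $[x]$ for every nonempty factor $x$ of a word of $K$. Its rules are
\[
\begin{array}{lll}
\text{start:}&S\to[w]&\text{for }w\in K,\\
\text{binary:}&[xy]\to[x][y]&\text{for }x,y\in\Sigma^+,\\
\text{unit:}&[x]\to[y]&\text{if }h(x)=h(y)\text{ and }uxv,uyv\in K\text{ for some }u,v,\\
\text{lexical:}&[a]\to a&\text{for }a\in\Sigma.
\end{array}
\]
In \cite{OFET} a state also records a context, which Rule (R2) there changes freely. Merging these copies gives our grammar and preserves the generated language.

A finite $C\subseteq L$ is \emph{characteristic} for $h$ if $L(\B_h(K))=L$ for all finite $K$ with $C\subseteq K\subseteq L$. Let $\cd_h(L)$ be the least value of $\|C\|=\sum_{w\in C}(|w|+1)$ over such samples. A characteristic sample exists whenever $L$ is context-free and $h$ is safe \cite[Theorem~3.4(ii)]{CFG}. The \emph{profile} of a safe observer is
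\[
\Pi_h(L)=\bigl(|\im h|,\ \ifrag_h(L),\ \cd_h(L)\bigr).
\]
The set of componentwise minimal profiles is $\Front(L)$, written $\Front^{\rm int}(L)$ in \cite{OFET}. It is finite by Dickson's lemma.

\begin{lemma}[Reduced derivations]\label{lem:basic}
Let $h$ be safe and let $K\subseteq L$ be finite.
\begin{enumerate}[label=(\roman*)]
\item Each state $[x]$ derives $x$, and every word it derives is equivalent to $x$.
\item $K$ is characteristic if and only if $L(\B_h(K))=L$.
\item Every generated word has a \emph{reduced} derivation: one in which each unit rule joins two distinct members of an internal class.
\end{enumerate}
\end{lemma}

\begin{proof}
Binary and lexical rules derive $x$ from $[x]$. By safety, unit rules join equivalent words. Since $\equiv$ is a congruence, induction gives (i). Hence $L(\B_h(K))\subseteq L$, and (ii) follows because enlarging the sample only adds rules.

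For (iii), delete all steps $[x]\to[x]$. The children of a binary rule have proper contexts, so every state below a binary rule belongs to an internal class. Only the initial chain of unit rules remains. If its class is not internal, every word in the chain has $(\eps,\eps)$ as its only context and so belongs to $K$. We may then start at the end of the chain.
\end{proof}

\subsection{A constraint on regular frontiers}

\begin{proposition}[Fragmentation one minimizes data]\label{prop:one}
Let $g,h$ be safe and $\ifrag_h(L)=1$. Every sample characteristic for $g$ is characteristic for $h$. In particular $\cd_h(L)\le\cd_g(L)$.
\end{proposition}

\begin{proof}
Since $h$ is constant on internal classes, a reduced derivation in $\B_g(K)$ is also a derivation in $\B_h(K)$. Apply Lemma~\ref{lem:basic}.
\end{proof}

\begin{definition}[Grounded antichain]
A finite antichain in $\mathbb Z\times\mathbb Z_{\ge1}\times\mathbb Z$ is \emph{grounded} if exactly one of its points has second coordinate $1$, and no point has a smaller third coordinate than this one.
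\end{definition}

\begin{corollary}\label{cor:grounded}
The frontier of a regular language is grounded.
\end{corollary}

\begin{proof}
The syntactic morphism is a safe observer of fragmentation one. Among such observers choose $h$ with the smallest image. By Proposition~\ref{prop:one}, all of them have the least possible data cost. Thus $\Pi_h(L)$ is minimal and lies below every profile with second coordinate $1$.
\end{proof}

\begin{proposition}[No tradeoff below length three]\label{prop:two}
If all words of $L$ have length at most two, then $\Front(L)$ is a single point.
\end{proposition}

\begin{proof}
Let $g$ be a safe observer with the smallest image. Choose one letter from each set of equivalent letters, and let $\rho:\Sigma^*\to\Sigma^*$ replace every letter by its representative. Since $\rho(x)\equiv x$, conflicting pairs map to conflicting pairs, so $h=g\circ\rho$ is safe. Internal classes consist of letters, so $\ifrag_h(L)=1$. Also $\im h\subseteq\im g$. By Proposition~\ref{prop:one}, $h$ minimizes all three coordinates.
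\end{proof}

\section{Exact realization of every grounded frontier}\label{sec:universal}

\subsection{The guarded-test family}

Fix a grounded antichain $\cA=\{(s_i,f_i,c_i):0\le i\le t\}$ with $f_0=1$ and $t\ge1$. Put
\[
b_i=s_0-s_i,\qquad w_i=c_i-c_0,\qquad
D=\max_i b_i,\qquad f^*=\max_i f_i,\qquad w^*=\max_i w_i.
\]
Then $b_0=w_0=0$. For $i\ge1$ we have $f_i\ge2$ and $w_i\ge0$, and incomparability with point $0$ gives $b_i\ge1$.

The language will have two sets of letters, $X$ and $P$, each pairwise conflicting. An observer can economize by giving a letter of $X$ and a letter of $P$ the same value, but this fragments certain residual classes, which serve as tests. Two tests for each $i$ charge the intended price for saving $b_i$ values. Guard tests charge at least the maximum price for every other identification.

Each test $T$ has a level $\lambda(T)$ and two sets $A_T,Y_T$ of fresh letters:
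\[
\begin{array}{ll|ccc}
\text{test }T&&\lambda(T)&|A_T|&|Y_T|\\ \hline
\text{fragmentation test }\mathsf F_i&(1\le i\le t)&1&f_i&1\\
\text{cost test }\mathsf C_i&(1\le i\le t)&1&2&w_i+1\\
\text{guard test }\mathsf G_d&(1\le d\le D)&d&f^*&w^*+1
\end{array}
\]
Let $A=\bigcup_TA_T$ and $Y'=\bigcup_TY_T$, and put $\lambda(a)=\lambda(T)$ for $a\in A_T$. Take further letters $P=\{p_1,\dots,p_D\}$ and $Y''=\{y_1,\dots,y_D\}$, and let $Y=Y'\cup Y''$.

For $0\le i\le t$ let $J_i=\{j_{i,1},\dots,j_{i,b_i}\}$ be a set of new symbols; in particular $J_0=\varnothing$. Define
\[
Q=\{0\}\sqcup A\sqcup Y\sqcup(A\times Y)\sqcup J_1\sqcup\dots\sqcup J_t,
\qquad N=|Q|.
\]
Let $X=\{x_q:q\in Q\}$ be a set of $N$ fresh letters, and let $X_i=\{x_q:q\in J_i\}$. The letters subject to each test are
\[
X_{\mathsf F_i}=X_{\mathsf C_i}=X_i,\qquad
X_{\mathsf G_d}=X\setminus\bigcup_{i:\,b_i\ge d}X_i.
\]
All these sets are nonempty. Put $R_T=X_TA_T$.

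The language $L_\cA$ consists of the following three-letter words:
\begin{enumerate}[label=(W\arabic*)]
\item the words of $X_TA_TY_T$, for every test $T$;
\item $p_d\,a\,y_d$ and $z_{d,a}\,p_d\,a$, for $1\le d\le D$ and $a\in A$ with $\lambda(a)\le d$;
\item $\#\,x\,\#$ and $z_x\,x\,z_x$, for $x\in X$;
\item $\$\,p\,\$$, for $p\in P$;
\item $a\,y\,z_{a,y}$, for $a\in A$ and $y\in Y$.
\end{enumerate}
The letters $z_{d,a},z_x,z_{a,y}$ are fresh and distinct, and form a set $Z$. Each occurs in just one word. We call $\#$, $\$$, and the letters of $Z$ \emph{auxiliary}.

\subsection{Residual classes and conflicts}

\begin{lemma}[Structure of $L_\cA$]\label{lem:structure}
The internal classes of $L_\cA$ are:
\begin{enumerate}[label=(\alph*)]
\item the sets $R_T$, with distributions $\{\eps\}\times Y_T$;
\item singletons, consisting of a letter or of a live word in $PA\cup AY$;
\item classes with exactly one context, whose members are two-letter words containing an auxiliary letter.
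\end{enumerate}
Each of the sets
\begin{equation}\label{eq:cliques}
X,\qquad P,\qquad V_d=\{p_da:a\in A,\ \lambda(a)\le d\}\quad(1\le d\le D)
\end{equation}
is pairwise conflicting. Every other conflicting pair lies within $A$, within $Y$, or within $AY$.
\end{lemma}

\begin{proof}
Words sharing a context have equal length. The live three-letter words form one class, which is not internal.

Consider letters. The words of $L_\cA$ have the seven shapes
\[
XAY',\quad PAY'',\quad ZPA,\quad \#X\#,\quad ZXZ,\quad \$P\$,\quad AYZ.
\]
Words of different shapes differ in at least two positions. Within a shape, an auxiliary letter is determined by the other two positions. Hence distinct letters sharing a context lie together in one of $X,P,A,Y$. Every letter of these four sets also occurs in a word containing a letter of $Z$, and its context there belongs to no other letter. So distinct letters are inequivalent. The letters of $X$ share $(\#,\#)$, and those of $P$ share $(\$,\$)$.

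The live two-letter words containing an auxiliary letter each have one context:
\[
\begin{array}{c|cccccccc}
\text{word}&\#x&x\#&\$p&p\$&z_xx&xz_x&z_{d,a}p_d&yz_{a,y}\\ \hline
\text{context}&(\eps,\#)&(\#,\eps)&(\eps,\$)&(\$,\eps)&(\eps,z_x)&(z_x,\eps)&(\eps,a)&(a,\eps)
\end{array}
\]
The list of shapes shows that these contexts accept only words from this table. These words therefore form classes of type (c) and have no conflicts.

The remaining live two-letter words are those in the sets $R_T$, $V_d$, and $AY$. A word of $R_T$ has exactly the contexts $(\eps,y)$ with $y\in Y_T$, and each such context accepts exactly $R_T$. A word $p_da\in V_d$ has two contexts: $(\eps,y_d)$, which accepts exactly $V_d$, and $(z_{d,a},\eps)$, which accepts only $p_da$. Finally, $(\eps,z_{a,y})$ accepts only $ay$. Every other context of $ay$ is $(\alpha,\eps)$ with $\alpha\in X\cup P$, and accepts only words of $AY$.
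\end{proof}

\subsection{Exact characteristic-data cost}

The next lemma applies the spanning-tree argument of \cite[Section~3.5]{OFET} to all tests at once. Put
\[
\tau_0=4\Bigl(|L_\cA|-\sum_T(|R_T|-1)(|Y_T|-1)\Bigr).
\]

\begin{lemma}[Exposure formula]\label{lem:cost}
For every safe observer $h$ of $L_\cA$,
\[
\boxed{\cd_h(L_\cA)=\tau_0+4\sum_T\bigl(|h(R_T)|-1\bigr)\bigl(|Y_T|-1\bigr).}
\]
\end{lemma}

\begin{proof}
Fix $K\subseteq L_\cA$. By Lemma~\ref{lem:structure}, a reduced derivation applies unit rules only to two-letter words. The generated words are thus exactly those obtained from a sample word by replacing its two-letter prefix or suffix $r$ with some $r'$ reachable from $r$ by unit rules.

If the class of $r$ is a singleton, nothing changes. If it has one context, then $r'$ occurs in $K$ in that context, so the result is again a sample word. In the remaining case $r$ and $r'$ lie in one $h$-fiber $C$ of some $R_T$, and the sample word is $ry$ with $y\in Y_T$. In particular, a characteristic sample contains every word outside (W1).

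For each fiber $C\subseteq R_T$, form the bipartite graph on $C\sqcup Y_T$ with an edge $(r,y)$ whenever $ry\in K$. Unit rules between distinct members of $C$ correspond to paths of length two. Hence $r'y\in CY_T$ is generated exactly when a path joins $r'$ to $y$. All of $CY_T$ is generated exactly when the graph is connected. The least number of edges for this is $|C|+|Y_T|-1$, which omits $(|C|-1)(|Y_T|-1)$ words of $CY_T$.

The sets $CY_T$ partition (W1). A smallest characteristic sample therefore has
\[
|L_\cA|-\sum_T\bigl(|R_T|-|h(R_T)|\bigr)\bigl(|Y_T|-1\bigr)
\]
words, each of encoded cost four.
\end{proof}

\subsection{Observers attaining the prescribed points}

Extend the level function to $Q$ by setting $\lambda((a,y))=\lambda(a)$, and $\lambda(q)=D$ for $q\notin A\cup(A\times Y)$. On $M=P\sqcup Q$ define, for $q\in Q$, $a\in A$, and $y\in Y$,
\[
p_d\cdot p_{d'}=p_{\min(d,d')},\qquad
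p_d\cdot q=\begin{cases}q&d\ge\lambda(q),\\0&d<\lambda(q),\end{cases}\qquad
q\cdot p_d=\begin{cases}q&d=D,\\0&d<D,\end{cases}\qquad
a\cdot y=(a,y).
\]
All other products of two elements of $Q$ are $0$.

\begin{lemma}\label{lem:monoid}
$M$ is a monoid with identity $p_D$ and zero $0$. Each $M\setminus J_i$ is a submonoid.
\end{lemma}

\begin{proof}
The identity and zero laws are immediate. We check associativity according to the number of factors from $Q$.

With no such factor, it is associativity of $\min$. With one factor $q$, both bracketings give $q$ if every $p_d$ to its left has $d\ge\lambda(q)$ and every $p_d$ to its right has $d=D$; otherwise both give $0$. With three factors from $Q$, both give $0$.

Suppose there are two. Multiplication by $p_d$ either fixes an element of $Q$ or sends it to $0$. So both bracketings give $0$ unless the two factors are $a\in A$ and $y\in Y$, in that order. For $p_d\cdot a\cdot y$, both give $(a,y)$ if $d\ge\lambda(a)$, and $0$ otherwise. For $a\cdot p_d\cdot y$ and $a\cdot y\cdot p_d$, both give $(a,y)$ if $d=D$, and $0$ otherwise; here we use $\lambda(y)=D$.

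Finally, a product lies in $J_i$ only if one of its factors does.
\end{proof}

For $0\le i\le t$ define an observer $H_i$ into $M$. It sends the letters of $P\cup A\cup Y$ to themselves and the auxiliary letters to $0$, and
\[
H_i(x_q)=\begin{cases}p_d&\text{if }q=j_{i,d},\\ q&\text{if }q\notin J_i.\end{cases}
\]

\begin{proposition}[Attainment]\label{prop:attain}
The observer $H_i$ is safe and has profile
\[
\pi_i:=\bigl(N+D-b_i,\ f_i,\ \tau_0+4w_i\bigr).
\]
\end{proposition}

\begin{proof}
The map $H_i$ is injective on each of $X,P,A,Y$. It sends $p_da\in V_d$ to $a$ and $ay$ to $(a,y)$, so it is also injective on each $V_d$ and on $AY$. Lemma~\ref{lem:structure} gives safety. The values of the letters form exactly the submonoid $M\setminus J_i$, which has $N+D-b_i$ elements.

Classes of type (b) are singletons, and classes of type (c) map to $0$. Now let $xa\in R_T$. If $x\notin X_i$, then $H_i(x)\in Q$ and $H_i(xa)=0$. If $x\in X_i$, then $H_i(x)=p_d$ with $d\le b_i$, and $T$ is $\mathsf F_i$, $\mathsf C_i$, or a guard $\mathsf G_{d'}$ with $d'>b_i$. For such a guard $\lambda(a)>d$, so again $H_i(xa)=0$. For the other two tests $\lambda(a)=1$, so $H_i(xa)=a$.

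Thus $H_0$ is constant on every internal class. For $i\ge1$, the observer $H_i$ takes $f_i$ values on $R_{\mathsf F_i}$, two values on $R_{\mathsf C_i}$, and one on every other internal class. Since $f_i\ge2$, its fragmentation is $f_i$. Lemma~\ref{lem:cost} gives the data cost.
\end{proof}

\subsection{A lower bound for every safe observer}

\begin{proposition}[Domination]\label{prop:dominate}
For every safe observer $h$ of $L_\cA$ there is an $i$ with $\Pi_h(L_\cA)\ge\pi_i$ componentwise.
\end{proposition}

\begin{proof}
By \eqref{eq:cliques}, $|h(X)|=N$ and $|h(P)|=D$. If these two images are disjoint, then $|\im h|\ge N+D$, and Lemma~\ref{lem:cost} gives $\Pi_h(L_\cA)\ge\pi_0$.

Otherwise let $d$ be the largest index with $h(p_d)\in h(X)$, and choose $x\in X$ with $h(x)=h(p_d)$. The values of $p_{d+1},\dots,p_D$ lie outside $h(X)$, so
\begin{equation}\label{eq:size}
|\im h|\ge N+D-d.
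\end{equation}
We have $h(xa)=h(p_da)$ for every $a$, and $h$ is injective on $V_d$. Hence
\begin{equation}\label{eq:trigger}
x\in X_T\ \text{ and }\ \lambda(T)\le d
\quad\Longrightarrow\quad |h(R_T)|\ge|A_T|.
\end{equation}

Suppose that $x\in X_i$ for some $i$ with $b_i\ge d$. Then \eqref{eq:size} gives $|\im h|\ge N+D-b_i$. Applying \eqref{eq:trigger} to $\mathsf F_i$ gives $\ifrag_h(L_\cA)\ge f_i$. Applying it to $\mathsf C_i$ and using Lemma~\ref{lem:cost} gives $\cd_h(L_\cA)\ge\tau_0+4w_i$. So $\Pi_h(L_\cA)\ge\pi_i$.

If there is no such $i$, then $x\in X_{\mathsf G_d}$, and \eqref{eq:trigger} gives $|h(R_{\mathsf G_d})|\ge f^*\ge2$. Therefore
\[
\Pi_h(L_\cA)\ge(N,\ f^*,\ \tau_0+4w^*)\ge\pi_i
\]
for any $i$ with $b_i=D$.
\end{proof}

\subsection{The classification of three-resource frontiers}

\begin{theorem}[Universal observer--fragmentation--exposure tradeoff]\label{thm:main}
For a finite antichain $\cA\subseteq\mathbb Z\times\mathbb Z_{\ge1}\times\mathbb Z$, the following are equivalent.
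\begin{enumerate}[label=(\roman*)]
\item $\cA$ is grounded.
\item There are a finite alphabet $\Sigma$, a language $L\subseteq\Sigma^3$, and integers $\sigma,\tau$ such that
\[
\boxed{\Front(L)=\{(\sigma+s,\ f,\ \tau+4c):(s,f,c)\in\cA\}.}
\]
\item The same equality holds for some regular language $L$ and integers $\sigma,\tau$.
\end{enumerate}
If $|\cA|\ge2$, the equality fails for every language of words of length at most two.
\end{theorem}

\begin{proof}
Assume (i). If $|\cA|=1$, take $L=\{abc\}$, whose frontier is $\{(1,1,4)\}$. Otherwise take $L=L_\cA$, $\sigma=N+D-s_0$, and $\tau=\tau_0-4c_0$. The displayed set is then the antichain $\{\pi_0,\dots,\pi_t\}$. Its points are profiles by Proposition~\ref{prop:attain}, and every profile lies above one of them by Proposition~\ref{prop:dominate}. They are therefore exactly the minimal profiles.

Finite languages are regular, so (ii) implies (iii). Corollary~\ref{cor:grounded} shows that (iii) implies (i). The last assertion follows from Proposition~\ref{prop:two}.
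\end{proof}

\begin{remark}[Counting examples]
Proposition~\ref{prop:one} compares the samples themselves, so Corollary~\ref{cor:grounded} also holds when data are measured by the number of words. In that measure the factor $4$ disappears. The frontiers of regular languages are then precisely the grounded antichains, up to translation in the first and third coordinates.
\end{remark}

\begin{corollary}[Long frontiers and opposed resources]
For every $t\ge2$ there is a length-three language whose frontier has $t+1$ points at consecutive observer sizes. There is also one with $t$ frontier points of minimum observer size, along which data strictly decrease as fragmentation increases.
\end{corollary}

\begin{proof}
Use $\{(-i,i+1,i):0\le i\le t\}$ and $\{(1,1,0)\}\cup\{(0,i+1,t-i):1\le i\le t\}$.
\end{proof}

\section{Exponential savings from one observer value}\label{sec:exp}

Because of the offset $\tau$, Theorem~\ref{thm:main} prescribes differences of data costs and leaves their ratios uncontrolled. Large ratios come from a second construction. Its minimum observers are forced to be groups, and adjoining a zero to one of them removes all fragmentation. The notation is independent of Section~\ref{sec:universal}.

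\subsection{The double-mirror family}

Fix $m\ge1$ and put $N=2^m+1$. The alphabet consists of the \emph{plain} letters $e,a_1,\dots,a_m,b_0,b_1$ and the \emph{markers} $\diamond,\lm_0,\rmk_0,\lm_1,\rmk_1$. A word is \emph{marked} if it contains a marker, and \emph{plain} otherwise.

For $\beta\in\{0,1\}^m$, let $u_\beta$ be the word of length $m$ whose $j$th letter is $a_j$ if $\beta_j=1$ and $e$ otherwise. Set
\[
\gamma=e\,a_1\cdots a_m\,b_0b_1,\qquad
v_\beta=u_\beta\diamond b_{\beta_m}\cdots b_{\beta_1},\qquad
U=\{u_\beta:\beta\in\{0,1\}^m\},
\]
and $U_i=U\cup\{b_i\}$ for $i=0,1$. The language $E_m$ is the union of three \emph{blocks}:
\[
B_0=\lm_0\,\gamma\,U_0\,\rmk_0,\qquad
B_1=\lm_1\,\gamma\,U_1\,\rmk_1,\qquad
B_2=\{\gamma\,v_\alpha v_\beta:\alpha,\beta\in\{0,1\}^m\}.
\]
Words of $B_2$ have length $5m+5$. For $i=0,1$, the word $\lm_i\gamma b_i\rmk_i$ has length $m+6$, and the other words of $B_i$ have length $2m+5$. Thus
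\[
|E_m|=N^2+1,\qquad \|E_m\|=(5m+6)4^m+(4m+12)2^m+2m+14.
\]

Either the first or the last letter of a word determines its block. So two words sharing a proper context are completed by it to words of the same block, and they contain the same markers with the same multiplicities. No word of $E_m$ is a proper factor of another: the words of $B_0$ and $B_1$ carry both end markers, and all words containing $\diamond$ have equal length. Hence $E_m$ itself is a residual class, and it is not internal.

\subsection{Conflicts and two explicit observers}

\begin{lemma}[Structure of $E_m$]\label{lem:mirror}
\leavevmode
\begin{enumerate}[label=(\roman*)]
\item Distinct live plain words are inequivalent. A context shared by two of them completes both to words of $B_0$, or both to words of $B_1$.
\item A marked word conflicts with no word.
\end{enumerate}
\end{lemma}

\begin{proof}
In a word $\gamma v_\alpha v_\beta$, call two positions \emph{matched} if they belong to the same factor $v_\alpha$ or $v_\beta$ and lie symmetrically about its $\diamond$. A matched pair encodes one bit, and flipping that bit changes both letters.

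(i) An occurrence of a plain word in $B_2$ contains no matched pair. Its context therefore determines every bit and accepts no other word. This proves the second assertion, and shows that plain factors of $B_2$ form singleton classes.

Every $\gamma u_\beta$ is a prefix of a word of $B_2$. So any other live plain word occurs only in $\lm_0\gamma b_0\rmk_0$ or $\lm_1\gamma b_1\rmk_1$. These lie in different blocks. Two such plain words with a common context thus have the same completion, and are equal.

(ii) Let a marked word $x$ share a context with $x'$. If the context is $(\eps,\eps)$, both lie in the class $E_m$. Assume it is proper.

Suppose the completions lie in $B_2$. They differ by flipping some matched pairs. Each flipped pair lies inside $x$, together with the $\diamond$ at its center. Every occurrence of $x$ is in $B_2$, and in every occurrence these positions are matched and lie at the same distance from their $\diamond$. Replacing $x$ by $x'$ therefore always preserves membership. By symmetry, $x\equiv x'$.

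Suppose the completions lie in $B_i$ with $i\in\{0,1\}$. This block is accepted by the following automaton. Take a path labelled $\lm_i\gamma e^m\rmk_i$ from the initial state to the single final state. Add an edge $a_j$ parallel to the $j$th edge of the segment $e^m$, and an edge $b_i$ from the start of that segment to its end. This automaton is deterministic both forwards and backwards. If $x$ and $x'$ contain $\lm_i$, they occur only as prefixes of words of $B_i$. They have a common continuation, so backward determinism shows that they reach the same state. Hence $x\equiv x'$. The case of $\rmk_i$ is symmetric.
\end{proof}

Define $H^-$ into the additive group $\mathbb Z_N$ by
\[
H^-(a_j)=2^{j-1},\qquad H^-(b_0)=H^-(b_1)=2^m,
\]
sending $e$ and all markers to the neutral element. Let $\mathbb Z_N\cup\{\bot\}$ be this group with an absorbing element adjoined. Define $H^+$ to agree with $H^-$ on plain letters and to send every marker to $\bot$.

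\begin{lemma}\label{lem:pm}
Both observers are safe. Their images have sizes $N$ and $N+1$, respectively, and $\ifrag_{H^+}(E_m)=1$.
\end{lemma}

\begin{proof}
By binary expansion, $H^-$ maps each $U_i$ bijectively onto $\mathbb Z_N$. This gives the image sizes, and shows that $H^-$ is injective on $B_0$ and on $B_1$. By Lemma~\ref{lem:mirror}, conflicting words are plain and have a common context with completions in one of these blocks. So $H^-$ separates them, and hence so does $H^+$. An internal class is either a plain singleton or consists of marked words, all of which $H^+$ sends to $\bot$.
\end{proof}

\subsection{Minimum observation forces total exposure}

\begin{proposition}\label{prop:min}
Every safe observer $h$ of $E_m$ has $|\im h|\ge N$. If equality holds, then $\ifrag_h(E_m)=N$ and
\[
L(\B_h(K))=K\qquad\text{for every }K\subseteq E_m.
\]
\end{proposition}

\begin{proof}
The $N$ words of $\gamma U_i$ are plain and share the context $(\lm_i,\rmk_i)$. They conflict pairwise by Lemma~\ref{lem:mirror}, which gives the inequality.

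Assume that $G=\im h$ has exactly $N$ elements. Then $G=h(\gamma)h(U_i)$, and $h$ maps $U_i$ bijectively onto $G$, for $i=0,1$. In particular $h(\gamma)$ has a right inverse. In a finite monoid one-sided inverses are two-sided, so every factor of a product equal to the identity is a unit. Every plain letter occurs in $\gamma$ and therefore maps to a unit. Hence $G=h(U_0)$ is a group.

The words of $\lm_0\gamma U_0$ are marked and share $(\eps,\rmk_0)$, so they lie in one internal class. By cancellation they take all $N$ values. Thus $\ifrag_h(E_m)=N$.

Cancellation also shows that $h$ is injective on $B_0$ and on $B_1$. Both $h(b_0)$ and $h(b_1)$ equal the unique element of $G\setminus h(U)$. Consequently
\begin{equation}\label{eq:inj}
\beta\longmapsto h(v_\beta)=h(u_\beta)\,h(\diamond)\,h(b_0)^m
\quad\text{is injective.}
\end{equation}

Consider a unit rule $[x]\to[x']$ in a reduced derivation of a word $w$. The words $x\ne x'$ share a proper context in $E_m$. Their completions are distinct words of one block with the same $h$-value. That block must be $B_2$, so write them as $\gamma v_\alpha v_\beta$ and $\gamma v_{\alpha'}v_{\beta'}$. Cancellation and \eqref{eq:inj} force both $\alpha\ne\alpha'$ and $\beta\ne\beta'$. The completions thus differ to the left of the first $\diamond$ and to the right of the second. So $x'$ contains both occurrences of $\diamond$.

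If the derivation has no unit rule, then $w\in K$. Otherwise choose a unit rule $[x]\to[x']$ with no unit rule below it. Then $x'$ is a factor of $w$, and it is also a factor of a sample word. A word $\gamma v_\alpha v_\beta$ is determined by the segment $b_{\alpha_m}\cdots b_{\alpha_1}u_\beta$ between its two markers. Hence $w$ is that sample word.
\end{proof}

\subsection{Exact exposure after adjoining a zero}

\begin{proposition}\label{prop:plus}
The least number of words in a characteristic sample for $H^+$ is $3m+5$, and
\[
\cd_{H^+}(E_m)=9m^2+29m+32.
\]
\end{proposition}

\begin{proof}
Let $\Delta\subseteq\{0,1\}^m$ consist of $\mathbf 0$ and the $m$ unit vectors, and put
\[
C=\{\lm_i\gamma u_\beta\rmk_i,\ \ \lm_i\gamma b_i\rmk_i,\ \ \gamma v_\beta v_{\mathbf 0}\ :\ i\in\{0,1\},\ \beta\in\Delta\}.
\]
Then $|C|=3m+5$ and
\[
\|C\|=2(m+1)(2m+6)+2(m+7)+(m+1)(5m+6)=9m^2+29m+32.
\]

\emph{Sufficiency.} Fix $i\in\{0,1\}$ and put $q_j=\lm_i\gamma e^j$. For $1\le j\le m$, the words $q_j=q_{j-1}e$ and $q_{j-1}a_j$ have value $\bot$ and share the sample context $(\eps,e^{m-j}\rmk_i)$. So $[q_j]$ derives both $[q_{j-1}]e$ and $[q_{j-1}]a_j$. By induction $[q_m]$ derives all of $\lm_i\gamma U$. The sample words $q_m\rmk_i$ and $\lm_i\gamma b_i\rmk_i$ now yield all of $B_i$.

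Put $r_j=e^{m-j}\diamond b_0^{m-j}$. For $1\le j\le m$, the words $r_{j-1}=e\,r_jb_0$ and $a_jr_jb_1$ have value $\bot$ and share the sample context $(\gamma e^{j-1},\,b_0^{j-1}v_{\mathbf 0})$. So $[r_{j-1}]$ derives both $e[r_j]b_0$ and $a_j[r_j]b_1$. Hence $[r_0]=[v_{\mathbf 0}]$ derives every $v_\beta$, and the sample word $\gamma v_{\mathbf 0}v_{\mathbf 0}$ yields all of $B_2$.

\emph{Minimality.} Let $K$ be characteristic for $H^+$, and let $\Psi(w)$ be the vector of letter counts of $w$. Take a reduced derivation of $w\in B_i$, where now $i\in\{0,1,2\}$. By Lemma~\ref{lem:mirror}(i), each unit rule $[x]\to[x']$ in it joins marked words. They share a proper context, so the rule preserves markers. Every marker in the derivation therefore occurs in $w$. Since a marker determines its block, the start word and the two sample words witnessing each unit rule lie in $K\cap B_i$.

The vector $\Psi(w)$ is that of the start word plus the sum of $\Psi(x')-\Psi(x)$ over all unit steps. Each summand is the difference of the vectors of two witnessing words. Thus $\Psi(B_i)$ lies in the affine hull of $\Psi(K\cap B_i)$.

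The vectors of the words in $C\cap B_i$ are affinely independent, as one sees from the counts of $a_1,\dots,a_m$ and, for $i\le1$, of $b_i$. Hence $|K\cap B_i|\ge|C\cap B_i|$. No word of $B_i\setminus C$ is shorter than a word of $C\cap B_i$, so also $\|K\cap B_i\|\ge\|C\cap B_i\|$. Summing over the blocks finishes the proof.
\end{proof}

\begin{theorem}[One additional value, exponential savings]\label{thm:exp}
For every $m\ge1$, with $N=2^m+1$,
\[
\boxed{\Front(E_m)=\bigl\{(N,\ N,\ \|E_m\|),\quad(N+1,\ 1,\ 9m^2+29m+32)\bigr\}.}
\]
From the first point to the second, the least number of examples falls from $N^2+1$ to $3m+5$. The encoded cost falls from $\Theta(N^2\log N)$ to $\Theta(\log^2N)$.
\end{theorem}

\begin{proof}
By Proposition~\ref{prop:min}, no safe observer has fewer than $N$ values, and every safe observer with $N$ values has the first profile. Lemma~\ref{lem:pm} supplies one, namely $H^-$. The observer $H^+$ has the second profile by Lemma~\ref{lem:pm} and Proposition~\ref{prop:plus}. By Proposition~\ref{prop:one}, this profile lies below that of every safe observer with more than $N$ values. The two profiles are incomparable.
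\end{proof}

\subsection{The optimal exponent}

\begin{theorem}[Savings are at most quadratic in fragmentation]\label{thm:upper}
Let all words of $L$ have length at most $\ell$, where $\ell\ge2$. For any safe observers $g$ and $h$,
\[
\boxed{\cd_h(L)\le\ell^3\,\ifrag_h(L)^2\,\cd_g(L).}
\]
There are no constants $c,k,\delta>0$ for which the factor $\ell^3\ifrag_h(L)^2$ can be replaced by $c\,\ell^k\ifrag_h(L)^{2-\delta}$. This remains so if both profiles must lie on the frontier and $|\im g|=|\im h|+1$.
\end{theorem}

\begin{proof}
Put $f=\ifrag_h(L)$, and let $K$ be characteristic for $g$ with $\|K\|=\cd_g(L)$. Choose a representative in each $h$-fiber of each residual class, and write $\omega(x)$ for the representative of a live word $x$. Choose also one context for each residual class, taking $(\eps,\eps)$ whenever possible. Let $\widehat x\in L$ be the completion of $x$ by the context chosen for its class.

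Let $W$ consist of the letters occurring in $K$, together with all words $\omega(x')\omega(y')$ such that $[xy]\to[x][y]$ is a rule of $\B_g(K)$, $x'\equiv x$, and $y'\equiv y$. These words are live. Put
\[
C=\bigl\{\widehat z,\ \widehat{\omega(z)}:z\in W\bigr\}.
\]
Then $\B_h(C)$ contains the unit rule $[\omega(z)]\to[z]$ for every $z\in W$.

We claim that if a state of $\B_g(K)$ derives $w$, then $\widehat{\omega(w)}\in C$ and $[\omega(w)]$ derives $w$ in $\B_h(C)$. We induct on $|w|$. If $w$ is a letter, then $w\in W$ and the claim holds. Otherwise the first binary rule $[xy]\to[x][y]$ of the derivation splits $w$ as $x'y'$, with $x'\equiv x$ and $y'\equiv y$ by Lemma~\ref{lem:basic}. The word $z=\omega(x')\omega(y')$ belongs to $W$. It has the same class and $h$-value as $w$, so $\omega(z)=\omega(w)$. Thus $\widehat{\omega(w)}\in C$, and by induction
\[
[\omega(w)]\Rightarrow[z]\Rightarrow[\omega(x')][\omega(y')]\Rightarrow^*x'y'.
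\]
For $w\in L$ the chosen context is empty, so $\omega(w)\in C$ has a start rule. Hence $C$ is characteristic for $h$.

A sample word of length $n$ contributes at most $\binom{n+1}{3}\le(n+1)\ell(\ell-1)/6$ binary rules. Both children of such a rule belong to internal classes, so the rule contributes at most $f^2$ words to $W$. Therefore
\[
\|C\|\le2(\ell+1)|W|
\le2(\ell+1)\Bigl(1+\frac{\ell(\ell-1)}6\Bigr)f^2\|K\|
=\frac{\ell^3+5\ell+6}{3}\,f^2\|K\|
\le\ell^3f^2\|K\|.
\]

For optimality take $L=E_m$, $h=H^-$, and $g=H^+$. Then $f=N$ and $\ell=5m+5=\Theta(\log N)$, while Theorem~\ref{thm:exp} gives $\cd_h(L)/\cd_g(L)=\Theta(N^2/\log N)$.
\end{proof}

\section{Discussion and open directions}

For regular languages, removing all fragmentation is always possible and always minimizes data. Theorem~\ref{thm:main} shows that this is the only law governing the shape of the frontier. In particular, a partial reduction of fragmentation can require more data, even among optimal observers of the same size. Theorems~\ref{thm:exp} and~\ref{thm:upper} show how costly it can be to insist on a smallest observer: one further value can give the largest possible saving, up to a polynomial factor in the word length.

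Three questions remain. Our alphabets grow, polynomially in $t,D,f^*,w^*$ for $L_\cA$ and logarithmically in $N$ for $E_m$; we have not classified frontiers over a fixed alphabet. We have not determined the least offsets $\sigma,\tau$ for a given antichain. Finally, Corollary~\ref{cor:grounded} uses finiteness of the syntactic monoid, so nonregular context-free languages may have frontiers that are not grounded.

\begin{thebibliography}{9}
\bibitem{Angluin}
D.~Angluin.
Inference of reversible languages.
\emph{Journal of the ACM}, 29(3):741--765, 1982.

\bibitem{CE}
A.~Clark and R.~Eyraud.
Polynomial identification in the limit of substitutable context-free languages.
\emph{Journal of Machine Learning Research}, 8:1725--1745, 2007.

\bibitem{Gold}
E.~M.~Gold.
Language identification in the limit.
\emph{Information and Control}, 10(5):447--474, 1967.

\bibitem{CFG}
T.~Kuriyama.
Distributional learning of context-free languages under fixed finite-semigroup typing.
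arXiv:1409.6247, revised version.

\bibitem{SCL}
T.~Kuriyama.
Finite-monoid compression in syntactic concept lattices: Arity hierarchies and a pseudovariety trichotomy.
arXiv:2608.29639, 2026.

\bibitem{OFET}
T.~Kuriyama.
Observer--fragmentation--exposure tradeoffs: From rectangular CFG exposure to ordered MCFG scheduling.
arXiv:2609.34560, 2026.

\bibitem{Y08}
R.~Yoshinaka.
Identification in the limit of $k,l$-substitutable context-free languages.
In \emph{Grammatical Inference: Algorithms and Applications}, LNCS 5278, pp.~266--279. Springer, 2008.

\bibitem{Y15}
R.~Yoshinaka.
General perspective on distributionally learnable classes.
In \emph{Proceedings of the 14th Meeting on the Mathematics of Language}, pp.~87--98. Association for Computational Linguistics, 2015.
\end{thebibliography}
\end{document}
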